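\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\title{A sharp asymmetry threshold for nested stable fixed points\\ of threshold-linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\asym}{asym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\maketitle

\begin{abstract}
Every stable fixed point of a symmetric threshold-linear network (TLN) is minimal, but Geneson (2025) showed that asymmetric competitive TLNs can have arbitrarily long chains of nested stable supports. We determine how much asymmetry this takes when the fixed points must have exponential decay rate at least a fixed $\gamma\in(0,1)$. Consider competitive TLNs on at most $n$ neurons in which the antisymmetric part of the weight matrix has operator norm at most $c/\log n$. If $c<\pi\gamma/2$ and $n$ is large, then all such fixed points are minimal. If $c>\pi\gamma/2$, then the longest possible chain of them has length $n/2-n^{\pi\gamma/(2c)+o(1)}$, which is asymptotically the maximum for any TLN. We also show that $e^{\Theta(1/\eta)}$ neurons are necessary and sufficient for a nested pair of such fixed points when the neurons lie on a line, connections have range at most $13$, and every synapse is reciprocated up to a small relative error $\eta$. Finally, we prove a form of the minimality conjecture that holds in networks of every size. If the antisymmetric part has norm at most $\kappa$, and the decay rate of a fixed point remains at least $\kappa(\frac2\pi\log\log\frac{2\kappa}{\delta}+3)$ under all real weight perturbations of norm at most $\delta\le\kappa/2$, then the fixed point is minimal. The constant $2/\pi$ is optimal.
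\end{abstract}

\section{Introduction}
A threshold-linear network (TLN) is a recurrent network of firing-rate neurons whose only nonlinearity is rectification. Its stable fixed points model stored memories, and each one is identified by its support, the set of neurons that are active in it. For symmetric weights, Curto and Morrison \cite{cm0} used the theory of permitted sets \cite{hss} to prove that no stable support contains another. Such a network cannot settle stably on a fragment of a stored pattern. Curto et al \cite{cgm0} conjectured that symmetry is unnecessary, and that every stable fixed point is \emph{minimal}: no proper subset of its support is a fixed point support. Geneson \cite{gen} refuted this with a competitive network on 3 neurons. He also constructed arbitrarily long chains of nested stable supports, and asked which constraints on the connectivity limit or enable them.

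Exact symmetry forbids these chains, but a physical network is at best approximately symmetric. The question for applications is therefore how much of the symmetric theory survives a small asymmetry. We measure the asymmetry of a weight matrix $W$ by $\kappa=\frac12\|W-W^T\|$. It has to be compared with the strength of the stability, since arbitrarily small asymmetry allows nested fixed points that are barely stable (see Section~\ref{sec:example}). We call a fixed point \emph{$\gamma$-stable} if the eigenvalues of the Jacobian on its support have real part at most $-\gamma$.

This paper shows that there is an abrupt transition. For fixed $\gamma\in(0,1)$, small $\kappa$ and $k\ge2$, the least number $n$ of neurons in a competitive TLN with asymmetry at most $\kappa$ and a chain of $k$ nested $\gamma$-stable supports satisfies
\begin{equation}\label{eq:main}
2k-4+e^{-2}\,e^{\pi\gamma/(2\kappa)}\;\le\; n\;\le\;2k+C_0\,e^{\pi\gamma/(2\kappa)}\log(k/\kappa),
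\end{equation}
where $C_0$ is an absolute constant. The first nested pair costs exponentially many neurons, and each further level costs about two. In terms of $n$, the transition is at
\[
\kappa\sim\frac{\pi\gamma}{2\log n}.
\]
Below this value by a constant factor, all $\gamma$-stable fixed points are minimal. Above it by a constant factor, they can form chains of length $(\frac12-o(1))n$, which is asymptotically the most that any TLN allows. These chains occur with uniform input, and with every weight between distinct neurons equal to $-(1-\gamma)+o(1)$.

We then ask which hypotheses restore minimality independently of the number of neurons. Local connectivity does not. Nested $\gamma$-stable supports occur on a line with connections of bounded range, even if every synapse is reciprocated to any prescribed relative accuracy. Robustness does restore it. A fixed point is minimal whenever its decay rate stays above a threshold that depends only on the asymmetry and, through a double logarithm, on the size of the weight perturbations that it tolerates. For example, in a TLN of any size with asymmetry $\kappa>0$, it suffices that the decay rate remain at least $6\kappa$ under all real perturbations of norm at most $10^{-40}\kappa$.

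The logarithm in the threshold has a classical source. Kahan \cite{kahan0, kahan} discovered that a non-Hermitian perturbation of an $n\times n$ Hermitian matrix can move its eigenvalues by about $\log n$ times the norm of the perturbation, and the constants were sharpened in \cite{schonhage, pokrzywa, mathias}. The lower bound in \eqref{eq:main} is a short consequence of that work. Our contributions are the networks that attain the threshold, the construction with bounded range, and the size-independent theorem. The closest earlier conditions that exclude nested states without symmetry are those of Hong and Pego \cite{hp} for Lotka--Volterra systems. They gave a three-species example with nested stable communities, and showed that $D$-stability of the larger community rules this out. Recent work on combinatorial TLNs \cite{gen2, liu} concerns a different threshold, the inhibition strength that forces stable supports to be cliques.

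In Section~\ref{sec:prelim}, we fix notation and recall the tools that we use. In Section~\ref{sec:example}, we give examples with a large ratio of decay rate to asymmetry, and in Section~\ref{sec:minimal}, we prove minimality below the threshold. In Section~\ref{sec:amplifier}, we show how to convert a linear amplifier into a chain of nested fixed points. In Section~\ref{sec:chains}, we use this to prove the upper bound in \eqref{eq:main}. In Section~\ref{sec:local}, we treat connections of bounded range. In Section~\ref{sec:perturb}, we prove the size-independent minimality theorem. We close with open problems in Section~\ref{sec:conclusion}.

\section{Preliminaries: Decay Rate and Asymmetry}\label{sec:prelim}
The TLN $(W,b)$ with weights $W\in\R^{n\times n}$ and input $b\in\R^n$ is the system
\[
\dot x=-x+[Wx+b]_+,
\]
where $[z]_+=\max\{z,0\}$ in each coordinate. It is \emph{competitive} if $b\ge0$, $W_{ii}=0$, and $W_{ij}\le0$ for all $i,j$. We usually work with $A=I-W$, and write $A_\sigma$ for its principal submatrix on $\sigma$. A vector $x\ge0$ with support $\sigma$ is a fixed point exactly when it satisfies the following conditions \cite{cgm}.
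\begin{itemize}
\item \textbf{On-neuron equations:} $(Ax)_i=b_i$ for $i\in\sigma$.
\item \textbf{Off-neuron inequalities:} $(Ax)_j\ge b_j$ for $j\notin\sigma$.
\end{itemize}
The \textbf{decay rate} of the fixed point is the least real part of an eigenvalue of $A_\sigma$. The fixed point is \textbf{stable} if its decay rate is positive, and \textbf{$\gamma$-stable} if its decay rate is at least $\gamma$. We apply the same words to its support. In a competitive TLN the diagonal entries of $A$ are $1$, so a fixed point with nonempty support has decay rate at most $1$. All fixed points that we construct satisfy the off-neuron inequalities strictly. Near such a point the system is affine, and the eigenvalues of its Jacobian are those of $-A_\sigma$, together with $-1$ for each inactive neuron.

Norms are Euclidean norms and the associated operator norms, and logarithms are natural. We write $\one$ and $J$ for the all-ones vector and matrix. The \textbf{asymmetry} of a real square matrix is
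\[
\asym(W)=\tfrac12\|W-W^T\|.
\]
Note that $\asym(A_\sigma)\le\asym(A)=\asym(W)$.

We need two known facts, and include their short proofs. The first is implicit in \cite{cgm, hp}.

\begin{lemma}\label{lem:nested}
If $\tau\subsetneq\sigma$ are fixed point supports of a TLN, then $d^TA_\sigma d\le0$ for some nonzero $d\in\R^\sigma$. If both are stable, then $|\sigma|\ge|\tau|+2$.
\end{lemma}

\begin{proof}
Let $x$ and $x'$ be fixed points on $\sigma$ and $\tau$, and let $d=(x-x')_\sigma$. On $\tau$ we have $A_\sigma d=0$. On $\sigma\setminus\tau$ we have $d>0$ and $A_\sigma d\le0$. Hence $d^TA_\sigma d\le0$. If $\sigma\setminus\tau=\{j\}$ and both supports are stable, then Cramer's rule gives $(A_\sigma d)_j=d_j\det A_\sigma/\det A_\tau>0$, a contradiction.
\end{proof}

The second fact is the sharp form of Kahan's inequality \cite{kahan0, pokrzywa, mathias}. Define
\[
h_n=\frac2n\sum_{l=1}^{\lfloor n/2\rfloor}\cot\frac{(2l-1)\pi}{2n}.
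\]
Then $h_2=1$ and $h_n=\frac2\pi\log n+O(1)$. Since $\cot x\le1/x$ on $(0,\pi/2]$, we have
\begin{equation}\label{eq:hn}
h_n\le\frac4\pi\sum_{l=1}^{\lfloor n/2\rfloor}\frac1{2l-1}\le\frac2\pi(\log n+2).
\end{equation}

\begin{lemma}\label{lem:kahan}
If all eigenvalues of $A\in\R^{n\times n}$ have real part at least $\gamma$, then
\[
d^TAd\ge\gamma-h_n\asym(A)
\]
for every unit vector $d\in\R^n$. For $n\ge2$ and any real $\gamma$, equality holds for some $d$ and some matrix with asymmetry $1$ whose only eigenvalue is $\gamma$.
\end{lemma}

\begin{proof}
Let $\Sigma_{jk}=\sgn(k-j)$, and let $D=\diag(v)$ for a unit vector $v\ge0$. We first show that $D\Sigma D$ has trace norm at most $h_n$, with equality for constant $v$. By continuity we may assume $v>0$, so that $D\Sigma D$ is similar to $D^2\Sigma$. The formula $F_j=\sum_{k>j}y_k-\sum_{k\le j}y_k$ identifies vectors $y$ with sequences $F_0,\dots,F_n$ such that $F_n=-F_0$. For $\mu>0$, the equation $D^2\Sigma y=\ii\mu y$ becomes
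\[
F_j=\frac{\mu+\ii v_j^2}{\mu-\ii v_j^2}\,F_{j-1}\qquad(1\le j\le n).
\]
Thus the nonzero eigenvalues of the antisymmetric matrix $D\Sigma D$ are simple and equal to $\pm\ii\mu_l$, where
\[
\sum_{j=1}^n\arctan(v_j^2/\mu_l)=(2l-1)\pi/2\qquad(1\le l\le n/2).
\]
Concavity of $\arctan$ gives $\mu_l\le\frac1n\cot\frac{(2l-1)\pi}{2n}$, with equality for constant $v$. This proves the claim.

Choose a unitary $U$ such that $T=U^*AU$ is upper triangular, and adjust the phases of its columns so that $v=U^*d\ge0$. Put $K=(T-T^*)/2$. The off-diagonal entries of $(T+T^*)/2$ are $\Sigma_{jk}K_{jk}$, so
\[
d^TAd=\sum_jv_j^2\,\Re T_{jj}+\sum_{j,k}(D\Sigma D)_{jk}K_{jk}\ge\gamma-h_n\|K\|.
\]
Here $\|K\|=\asym(A)$. For equality, let $K$ be the negative of the partial isometry in the polar decomposition of $\Sigma$. It is real and antisymmetric with norm $1$. Take $A_{jk}=\gamma\delta_{jk}+(1+\Sigma_{jk})K_{jk}$, which is upper triangular, and $d=\one/\sqrt n$.
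\end{proof}

\section{Example: Nested Stable Fixed Points with Weak Asymmetry}\label{sec:example}
The counterexample in \cite{gen} has one stable fixed point on a single neuron and another on the whole network. We begin by showing that this configuration is compatible with a decay rate much larger than the asymmetry.

\begin{proposition}\label{prop:example}
Let $n\ge2$ and $0<r<h_n$. For all sufficiently small $\kappa>0$, there is a competitive TLN on neurons $0,1,\dots,n$ with asymmetry $\kappa$ and with $r\kappa$-stable fixed points on $\{0\}$ and on $\{0,1,\dots,n\}$.
\end{proposition}

\begin{proof}
Fix $r<r'<h_n$. Lemma~\ref{lem:kahan} gives $B\in\R^{n\times n}$ with asymmetry $1$ and sole eigenvalue $r'$, and a vector $v$ with $v^TBv<0$. So the angle between $v$ and $-Bv$ is less than $\pi/2$. In $\one^\perp\subset\R^{n+1}$, consider the convex cones
\[
\mathcal C=\{d: d_j>0\text{ for all }j\ge1\},\qquad \mathcal C'=\{g: g_j>g_0\text{ for all }j\ge1\}.
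\]
We have $\mathcal C\subseteq\mathcal C'$, and their closures contain the orthogonal vectors $e_1-e_0$ and $e_2-\one/(n+1)$, respectively. By connectedness, every angle in $[0,\pi/2)$ occurs between a vector of $\mathcal C$ and a vector of $\mathcal C'$. Hence there is a linear isometry $U:\R^n\to\one^\perp$ with $d=Uv\in\mathcal C$ and $g=-UBv\in\mathcal C'$.

Let $a$ be the vector of diagonal entries of $UBU^T$, and set
\[
F=UBU^T-\tfrac12(a\one^T+\one a^T),\qquad A=J+\kappa F.
\]
The matrix $A$ has unit diagonal and asymmetry $\kappa$, and its entries are positive for small $\kappa$. As $\kappa\to0$, one eigenvalue of $A$ tends to $n+1$. The compression of $F$ to $\ker J=\one^\perp$ is similar to $B$. By first-order perturbation of a semisimple eigenvalue \cite[Chapter II, Theorem 2.3]{kato}, the other $n$ eigenvalues are $\kappa(r'+o(1))$.

Now let $d'=d-\kappa(Fd)_0e_0$. Since $Jd=0$ and $Fd+g$ is a multiple of $\one$, we have $(Ad')_0=0$ and
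\[
(Ad')_j=\kappa(g_0-g_j)+O(\kappa^2)<0\qquad(j\ge1).
\]
Choose $t>0$ small enough that $x=e_0+td'$ is positive, and put $b=Ax$. Then $x$ is a fixed point with full support and decay rate at least $r\kappa$. Also $Ae_0-b=-tAd'$ vanishes at neuron $0$ and is positive elsewhere. So $e_0$ is a fixed point, and its decay rate is $1$.
\end{proof}

The case $n=2$ shows that no positive bound on the asymmetry forces minimality by itself. In these examples the decay rate tends to $0$ with $\kappa$, and the chain has only two members. We remove both limitations in Section~\ref{sec:chains}.

\section{Minimality Below the Threshold}\label{sec:minimal}
Could a much smaller network achieve the ratio in Proposition~\ref{prop:example}? The next theorem shows that at most one neuron can be saved. It does not assume that the network is competitive.

\begin{theorem}\label{thm:lower}
Let $\gamma,\kappa>0$, and let $(W,b)$ be a TLN with asymmetry at most $\kappa$. If $\sigma$ supports a non-minimal $\gamma$-stable fixed point, then
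\[
\gamma\le h_{|\sigma|}\,\kappa,\qquad\text{and hence}\qquad|\sigma|\ge e^{-2}e^{\pi\gamma/(2\kappa)}.
\]
If $k\ge2$ and $\tau_1\subsetneq\dots\subsetneq\tau_k$ are $\gamma$-stable supports, then $|\tau_k|\ge2k-4+e^{-2}e^{\pi\gamma/(2\kappa)}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:kahan} to $A_\sigma$ and the normalized vector from Lemma~\ref{lem:nested}. This gives $0\ge\gamma-h_{|\sigma|}\kappa$, and \eqref{eq:hn} gives the bound on $|\sigma|$. In a chain, this bound applies to $\tau_2$, and each later support has at least two more neurons than the previous one.
\end{proof}

\begin{remark}
When $\gamma>h_n\kappa$, the $\gamma$-stable supports of a network on $n$ neurons form an antichain. The bound $\binom{n}{\lfloor n/2\rfloor}$ on their number, proved in \cite{cm0} for symmetric networks, then remains valid.
\end{remark}

\section{From linear amplifiers to chains of fixed points}\label{sec:amplifier}
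To build long chains, we need to create many fixed points without moving any eigenvalue toward the imaginary axis. In this section we do so starting from any stable matrix $B$ for which $B^{-1}$ is large. We think of $B$ as an amplifier. It acts on the differences between the activities of paired neurons, which lets it have entries of both signs inside an inhibitory network. Related uses of hidden feedforward structure for amplification appear in \cite{goldman, mm}.

The amplifier drives $2k-2$ further neurons, which switch on one after another and feed back with alternating signs. When an even number of them are active, the feedback cancels in the linearization.

Fix $k\ge2$, put $m=2k-2$, and let $s=(1,-1,\dots,1,-1)\in\R^m$. Let $B,C\in\R^{N\times N}$ with $C$ symmetric, let $p,q,f\in\R^N$, and let $0\le\beta<1$ and $\alpha=1-\beta$. The neurons form two groups, $P=\{1^+,\dots,N^+,1^-,\dots,N^-\}$ and $T=\{1,\dots,m\}$. Define $W=I-A$, where
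\begin{equation}\label{eq:A}
A=\begin{pmatrix}
\frac12(C+B)&\frac12(C-B)&\frac1{\sqrt2}(f\one^T+ps^T)\\[4pt]
\frac12(C-B)&\frac12(C+B)&\frac1{\sqrt2}(f\one^T-ps^T)\\[4pt]
\frac1{\sqrt2}\one(f+q)^T&\frac1{\sqrt2}\one(f-q)^T&\alpha I+\beta J
\end{pmatrix}.
\end{equation}

\begin{proposition}\label{prop:chain}
Let $\gamma>0$, and assume that:
\begin{enumerate}
\item all eigenvalues of $B$ have real part at least $\gamma$,
\item all eigenvalues of the symmetric matrix $M=\begin{pmatrix}C&f\one^T\\ \one f^T&\alpha I+\beta J\end{pmatrix}$ are at least $\gamma$, and
\item the gain $G=q^TB^{-1}p$ is greater than $2k$.
\end{enumerate}
Let $x^0$ be positive on $P$ and zero on $T$. Then there are inputs $b$ arbitrarily close to $Ax^0$ for which each of the sets
\[
\tau_i=P\cup\{1,\dots,2i-2\}\qquad(1\le i\le k)
\]
supports a $\gamma$-stable fixed point of $(W,b)$ with strict off-neuron inequalities.
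\end{proposition}

\begin{proof}
In the orthonormal coordinates $u=(x^+-x^-)/\sqrt2$, $v=(x^++x^-)/\sqrt2$, $y=x_T$, the matrix $A$ becomes
\begin{equation}\label{eq:Arot}
\begin{pmatrix}
B&0&ps^T\\
0&C&f\one^T\\
\one q^T&\one f^T&\alpha I+\beta J
\end{pmatrix}.
\end{equation}

First we construct the fixed points. Put $\theta=\beta-f^TC^{-1}f$, so that $\theta<1$. The Schur complement of $C$ in $M$ is $\alpha I+\theta J$. It is positive definite, so $\alpha+j\theta>0$ for $j\le m$. Define
\[
c_j=(Gs_j-\theta)/\alpha,\qquad S_j=c_1+\dots+c_j\qquad(1\le j\le m).
\]
For even $j$ we have $S_j=-j\theta/\alpha<1$. For odd $j$ we have $S_j=(G-j\theta)/\alpha>1$ by assumption (3). Let $t_1=1$ and $t_{j+1}=t_j+2/|S_j-1|$ for $1\le j\le m$, and set
\[
\phi(z)=-z+\sum_{j=1}^mc_j[z-t_j]_+.
\]
The slope of $\phi$ on $[t_j,t_{j+1}]$ is $S_j-1$, so $\phi(t_j)=(-1)^j$ for $1\le j\le m+1$. Thus $\phi$ vanishes at $z_1=0$, and at a point $z_i\in(t_{2i-2},t_{2i-1})$ for each $2\le i\le k$.

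Fix $i$, write $z=z_i$, and let $\xi$ be the vector with coordinates
\[
y_j=[z-t_j]_+/\alpha,\qquad u=-(s^Ty)B^{-1}p,\qquad v=-(\one^Ty)C^{-1}f.
\]
By \eqref{eq:Arot}, $A\xi$ vanishes on $P$. For $j\in T$, the equation $\phi(z)=0$ gives
\[
(A\xi)_j=\alpha y_j+\theta\,\one^Ty-G\,s^Ty=[z-t_j]_+-z=[t_j-z]_+-t_j.
\]
Obtain $b$ from $Ax^0$ by subtracting $\varepsilon t_j$ from the coordinate of each $j\in T$. This input does not depend on $i$. For small $\varepsilon>0$, the vector $x=x^0+\varepsilon\xi$ is nonnegative with support $\tau_i$. Moreover $Ax-b$ vanishes on $P$ and equals $\varepsilon[t_j-z]_+$ at $j\in T$. It is therefore zero on $\tau_i$ and positive elsewhere, as required.

Next we check stability. The matrix $A_{\tau_i}$ has the form \eqref{eq:Arot} with $m$ replaced by $2i-2$. For $i=1$ it is the direct sum of $B$ and $C$. For $i\ge2$ we still have $s^T\one=0$, so the subspaces
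\[
V_1=\{u=0,\ s^Ty=0\}\ \subset\ V_2=\{s^Ty=0\}
\]
are invariant. On $V_1$, the matrix acts as a principal submatrix of $M$. On $V_2/V_1$ it acts as $B$. On the quotient by $V_2$ it acts as multiplication by $\alpha$, which is the eigenvalue of $M$ for the eigenvector $(0,s)$. By assumptions (1) and (2), all eigenvalues of $A_{\tau_i}$ have real part at least $\gamma$.
\end{proof}

\section{Chains of nearly maximum length above the threshold}\label{sec:chains}
The vectors $p$ and $q$ contribute to the asymmetry, so they must be short. We therefore need an amplifier with small asymmetry and very large gain. We use the triangular Toeplitz matrix with entries $1/(j-i)$, which underlies Kahan's example \cite{kahan0}. Once its order passes the threshold of Theorem~\ref{thm:lower}, its gain grows exponentially.

\begin{lemma}\label{lem:toeplitz}
Let $\lambda,\mu>0$, and let $B\in\R^{N\times N}$ be upper triangular with $B_{ii}=\lambda\mu$ and $B_{ij}=-\mu/(j-i)$ for $j>i$. Then
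\[
\asym(B)\le\frac{\pi\mu}2\qquad\text{and}\qquad\|B^{-1}\|\ge\frac{\sqrt{\exp(2Ne^{-\lambda})-1}}{\pi\mu}.
\]
\end{lemma}

\begin{proof}
Hilbert's inequality states that the infinite matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has norm at most $\pi$ on $\ell^2$ (see \cite{mv}). This gives the first bound.

For the second, let $r=1-e^{-\lambda}$, so that $\sum_{l\ge1}r^l/l=\lambda$. The vector $y=(r,r^2,\dots,r^N)$ satisfies
\[
(By)_i=\mu\sum_{j>i}\frac{r^j}{j-i}-\mu\sum_{j=i+1}^N\frac{r^j}{j-i}=\mu\sum_{j>N}\frac{r^j}{j-i}.
\]
By Hilbert's inequality again,
\[
\|By\|^2\le\pi^2\mu^2\sum_{j>N}r^{2j}=\frac{\pi^2\mu^2\|y\|^2}{r^{-2N}-1}.
\]
The result follows because $r^{-1}\ge\exp(e^{-\lambda})$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. For each $\gamma\in(0,1)$ there is $\kappa_0>0$ such that, for all $0<\kappa\le\kappa_0$ and $k\ge2$, some competitive TLN on at most
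\[
2k+C_0\,e^{\pi\gamma/(2\kappa)}\log(k/\kappa)
\]
neurons has asymmetry at most $\kappa$ and a chain $\tau_1\subsetneq\dots\subsetneq\tau_k$ of $\gamma$-stable supports. The input is $b=\one$, the support $\tau_k$ contains every neuron, and $W_{ij}=-(1-\gamma)+O(\kappa)$ for all $i\ne j$, with an implied constant that depends only on $\gamma$.
\end{theorem}

\begin{proof}
Throughout the proof, $\kappa\le\frac14$ is sufficiently small in terms of $\gamma$ alone. Set
\[
\gamma_1=\gamma+\kappa,\qquad\mu=\frac2\pi\kappa(1-\kappa),\qquad\lambda=\frac{\gamma_1}\mu,\qquad N=\left\lceil e^\lambda\log\frac{5k^2}{\kappa^4}\right\rceil.
\]
Since $\lambda=\frac{\pi\gamma}{2\kappa}+\frac{\pi(1+\gamma)}{2(1-\kappa)}$, the number $2N+2k-2$ of neurons in \eqref{eq:A} satisfies the stated bound.

Let $B$ be the matrix of Lemma~\ref{lem:toeplitz}. Its only eigenvalue is $\gamma_1$, and its asymmetry is at most $\kappa-\kappa^2$. As $\pi\mu\le\frac12$, the lemma gives $\|B^{-1}\|\ge5k^2/\kappa^4$. Choose $p$ and $q$ of norm $\kappa^2/\sqrt{2k}$ along the top singular vectors of $B^{-1}$, so that
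\[
q^TB^{-1}p=\frac{\kappa^4}{2k}\|B^{-1}\|>2k.
\]
This verifies assumptions (1) and (3) of Proposition~\ref{prop:chain}. For the remaining data, put
\[
a=1-\gamma_1,\qquad c=a+\frac{\gamma_1}{2N},\qquad C=\gamma_1I+2aJ,\qquad f=\sqrt2\,c\one,\qquad\beta=\frac{c^2}a.
\]
Since $1/N\le e^{-\lambda}=o(\kappa)$, we have $\alpha=1-\beta=\gamma_1-O(1/N)\ge\gamma$. Also
\[
M=\begin{pmatrix}\gamma_1I&0\\0&\alpha I\end{pmatrix}+gg^T,\qquad g=\begin{pmatrix}\sqrt{2a}\,\one\\(c/\sqrt a)\,\one\end{pmatrix},
\]
which verifies assumption (2).

The diagonal entries of $A$ are $\gamma_1+a=1$ on $P$ and $\alpha+\beta=1$ on $T$. Every off-diagonal entry is $1-\gamma+O(\kappa)$, and in particular is positive. From \eqref{eq:Arot},
\[
\asym(A)\le\asym(B)+\tfrac12\|ps^T-q\one^T\|\le\kappa-\kappa^2+\kappa^2\sqrt{\frac{2k-2}{2k}}<\kappa.
\]

It remains to make the input uniform. Let $x^0$ equal $1/(2Nc)$ on $P$ and $0$ on $T$. Then $Ax^0=\one$, because $C\one=2Nc\one$ and $\sqrt2f^T\one=2Nc$. Proposition~\ref{prop:chain} gives the chain for inputs $b$ arbitrarily close to $\one$. With $D=\diag(b)$, the substitution $x=D\tilde x$ turns $(W,b)$ into $(D^{-1}WD,\one)$. It preserves supports, decay rates, signs and the zero diagonal. When $b$ is close enough to $\one$, it also preserves our bounds on the weights and on the asymmetry.
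\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove \eqref{eq:main}. In terms of the number of neurons, they give the following threshold.

\begin{corollary}\label{cor:threshold}
Fix $\gamma\in(0,1)$ and $c>0$. Let $k(n)$ be the greatest length of a chain of $\gamma$-stable supports in a competitive TLN with at most $n$ neurons and asymmetry at most $c/\log n$.
\begin{enumerate}
\item If $c<\pi\gamma/2$ and $n$ is sufficiently large, then every $\gamma$-stable fixed point of such a network is minimal, and $k(n)=1$.
\item If $c>\pi\gamma/2$, then $k(n)=n/2-n^{\pi\gamma/(2c)+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\kappa=c/\log n$ we have $e^{\pi\gamma/(2\kappa)}=n^\rho$, where $\rho=\pi\gamma/(2c)$. If $\rho>1$, then $e^{-2}n^\rho>n$ for large $n$, and Theorem~\ref{thm:lower} gives the first claim. If $\rho<1$, then for large $n$ the two theorems give
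\[
e^{-2}n^\rho-4\le n-2k(n)\le O(n^\rho\log n).\qedhere
\]
\end{proof}

By Lemma~\ref{lem:nested}, no TLN on $n$ neurons has a chain of more than $n/2+1$ stable supports. So when $c$ crosses $\pi\gamma/2$, the possible depth of the hierarchy passes directly from its value for symmetric networks to asymptotically its value for unrestricted networks.

\section{Networks with short-range connections}\label{sec:local}
In the last construction every pair of neurons is connected, and the logarithm comes from a harmonic sum of long-range weights. This suggests that local networks might tolerate a fixed amount of asymmetry at every size. In this section, we show that they do not.

We say that a TLN on neurons $1,\dots,n$ has \emph{range $R$} if $W_{ij}=0$ whenever $|i-j|>R$. We call it \emph{$\eta$-reciprocal} if $|W_{ij}-W_{ji}|\le\eta|W_{ij}|$ for all $i,j$.

The main step is to reproduce Kahan's logarithm with band matrices. We move the spectrum one unit at a time, tripling the order of the matrix at each step while keeping the off-diagonal entries bounded.

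\begin{lemma}\label{lem:band}
Let $\ell=7^4$. For each integer $L\ge2$, there is a real matrix $H$ of order $2L3^L$ such that:
\begin{enumerate}
\item $H_{ij}=0$ for $|i-j|>5$, $|H_{ij}|\le\ell$ for $i\ne j$, and $-5\le H_{ii}\le L+5$,
\item the only eigenvalue of $H$ is $L$, and
\item $|(H^{-1})_{r'r}|\ge2^L$ for some indices with $|r-r'|=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct a complex upper Hessenberg matrix $Z$ of order $n=L3^L$. Choose intervals $I_1\subset I_2\subset\dots\subset I_n=\{1,\dots,n\}$ with $|I_i|=i$ that grow alternately to the left and to the right. Put $\ell$ in every position of the subdiagonal. Put $a_i$ in the diagonal position of the index that is new in $I_i$. For $i\ge2$, put $g_i$ in the top right corner of the block $I_i\times I_i$. All other entries are zero, and the numbers $a_i,g_i$ are chosen below.

Let $\chi_i(z)=\det(zI-Z_{I_i})$. A nonzero term of this determinant uses either the new diagonal entry or the corner entry $g_i$. In the second case it must use the whole subdiagonal. Hence
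\begin{equation}\label{eq:rec}
\chi_i(z)=(z-a_i)\chi_{i-1}(z)-g_i\ell^{\,i-1}.
\end{equation}
Start with $a_i=g_i=0$ for $i\le L$, so that $\chi_L(z)=z^L$. Put $m_j=L3^j$. Suppose that $0\le j<L$ and $\chi_m(z)=(z-j)^m$, where $m=m_j$. Write $y=z-j$, and divide:
\[
(y-1)^{3m}=y^mQ_j(y)+R_j(y),\qquad\deg R_j<m.
\]
The polynomial $Q_j$ is real and monic of degree $2m$. For $|y|\ge5$ we have $|R_j(y)|\le(8|y|)^m<(|y|-1)^{3m}$, so all roots of $Q_j$ have modulus less than $5$. Let $a_{m+1},\dots,a_{3m}$ be the roots of $Q_j(z-j)$, listed with multiplicity.

Starting from $\psi_{3m}(z)=(z-j-1)^{3m}$, define polynomials $\psi_{i-1}$ and constants $\rho_i$ by
\[
\psi_i(z)=(z-a_i)\psi_{i-1}(z)+\rho_i\qquad(i=3m,\dots,m+1).
\]
Then $\psi_m$ is the quotient of $\psi_{3m}$ by $Q_j(z-j)$, which is $(z-j)^m=\chi_m$. Setting $g_i=-\rho_i/\ell^{\,i-1}$ in \eqref{eq:rec} therefore gives $\chi_{3m}=\psi_{3m}$. The $\rho_i$ are Newton interpolation coefficients, so
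\[
|\rho_i|=\left|\frac1{2\pi\ii}\oint_{|z-j|=6}\frac{\psi_{3m}(z)\,dz}{(z-a_i)\cdots(z-a_{3m})}\right|\le6\cdot7^{3m}\le\ell^m.
\]
Since $i-1\ge m$, we have $|g_i|\le1$. After $L$ steps, the only eigenvalue of $Z$ is $L$.

Next we estimate the inverse. Let $i_0<i_1$ be the endpoints of $I_L$. Deleting row $i_0$ and column $i_1$ of $Z$ leaves a block upper triangular matrix with three diagonal blocks. The middle block is triangular with $L-1$ diagonal entries equal to $\ell$. The outer blocks are the principal submatrices of $Z$ before $i_0$ and after $i_1$. They are lower bidiagonal, because every nonzero $g_i$ lies in a row at most $i_0$ and a column at least $i_1$. By Cramer's rule,
\[
(Z^{-1})_{i_1i_0}=\pm\frac{\ell^{L-1}}{L^n}\prod_{i>L}a_i=\pm\frac{\ell^{L-1}}{L^n}\prod_{j=0}^{L-1}Q_j(-j).
\]
In particular, this entry is real. We have $|Q_0(0)|=\binom{3L}L\ge1$. For $j\ge1$ and $m=m_j$,
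\[
j^m|Q_j(-j)|=\sum_{i=m}^{3m}\binom{3m}ij^i\ge\frac12(j+1)^{3m},
\]
since each omitted term, with index $i<m$, is at most the term with index $3m-i$. The product of the factors $(j+1)^{m_{j+1}}/j^{m_j}$ over $1\le j<L$ telescopes to $L^n$. Thus $|(Z^{-1})_{i_1i_0}|\ge(\ell/2)^{L-1}\ge2^L$.

Finally, relabel the indices in the order in which they enter the intervals $I_i$. Then $Z$ becomes pentadiagonal, and $i_0,i_1$ become adjacent. Obtain $H$ by replacing each entry $x+\ii y$ with the block $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$. This operation commutes with inversion, and the eigenvalues of $H$ are those of $Z$ and their conjugates. All three properties follow.
\end{proof}

\begin{theorem}\label{thm:local}
Fix $\gamma\in(0,1)$. As $\eta\to0$, the least number of neurons in an $\eta$-reciprocal competitive TLN of range $13$ with two nested $\gamma$-stable supports is $e^{\Theta(1/\eta)}$. The implied constants depend only on $\gamma$.
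\end{theorem}

\begin{proof}
For the upper bound, let $L$ be large, and take $H,r,r'$ from Lemma~\ref{lem:band}. We apply Proposition~\ref{prop:chain} with $k=2$, $\beta=0$ and $B=(\gamma/L)H$. The only eigenvalue of $B$ is $\gamma$, its diagonal entries are less than $1$, and its other entries are $O(1/L)$.

Put $w=(1-\gamma)/12$. Let $C_{ii}=2-B_{ii}$, let $C_{ij}=w$ for $0<|i-j|\le5$, and let all other entries of $C$ be zero. Set
\[
f=w(e_r+e_{r'}),\qquad p=\pm e_r/L,\qquad q=e_{r'}/L.
\]
For the right choice of sign, the gain is at least $2^L/L>4$. The matrix $M$ has diagonal entries at least $1$, and the absolute values of its off-diagonal entries sum to at most $12w$ in each row. So its eigenvalues are at least $\gamma$, and the proposition applies.

The matrix $A$ has unit diagonal, and both entries between $i^+$ and $i^-$ equal $1-B_{ii}>0$. For $0<|i-j|\le5$, all entries between $\{i^+,i^-\}$ and $\{j^+,j^-\}$ are $w/2+O(1/L)$. All entries between $T$ and the pairs indexed by $r$ and $r'$ are $w/\sqrt2+O(1/L)$. The remaining entries are zero. Thus $A\ge0$ and $Ax^0>0$, so the network is competitive when $b$ is close to $Ax^0$. It is $\eta$-reciprocal for some $L=O(1/\eta)$, and it has $4L3^L+2=e^{O(1/\eta)}$ neurons. Listing the neurons as $1^+,1^-,2^+,2^-,\dots$, with the two neurons of $T$ inserted after $r^-$, gives range $13$.

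For the lower bound, let $\sigma$ be the larger support in any such network, and let $\omega$ be the largest value of $|W_{ij}|$ with $i,j\in\sigma$. Each row and column of $W_\sigma-W_\sigma^T$ has at most $26$ nonzero entries, so $\asym(W_\sigma)\le13\eta\omega$. If $\omega\le4$, then Lemmas~\ref{lem:nested} and~\ref{lem:kahan} give $\gamma\le52\eta h_{|\sigma|}$. If $\omega=|W_{ij}|>4$, then $d=(e_i-e_j)/\sqrt2$ satisfies $d^TA_\sigma d\le1-\omega/2\le-\omega/4$, and Lemma~\ref{lem:kahan} gives $1\le52\eta h_{|\sigma|}$. In both cases, \eqref{eq:hn} yields $\log|\sigma|\ge\pi\gamma/(104\eta)-2$.
\end{proof}

As in \cite{gen}, placing $k-1$ uncoupled copies side by side gives a chain of length $k$. This does not change the range, the reciprocity, or the lower bound on the decay rates.

\section{Perturbation and minimality in networks of any size}\label{sec:perturb}
Stable fixed points with strict off-neuron inequalities persist under small changes of the weights \cite{gen}. In this section, we show that their decay rates can be far more delicate. A non-minimal fixed point can be guaranteed a decay rate $\gamma\gg\kappa$ only under perturbations that are doubly exponentially small in $\gamma/\kappa$. This gives a minimality theorem in which the number of neurons does not appear.

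We first bound how fast the linearization at a non-minimal fixed point can relax. The opening step of the proof is a logarithmic convexity argument in the style of Agmon and Nirenberg \cite{an}.

\begin{proposition}\label{prop:speed}
Let $\kappa>0$, and let $A$ be a real square matrix with $\asym(A)\le\kappa$. If $d^TAd\le0$ for some nonzero real vector $d$, then
\[
\|e^{-tA}\|\ge(8\kappa t)^{-2\kappa t/\pi}\qquad\text{for all }t\ge3/\kappa.
\]
\end{proposition}

\begin{proof}
By rescaling, assume $\kappa=1$ and $\|d\|=1$. Write $A=S+K$ with $S$ symmetric and $K$ antisymmetric, and let $u(\zeta)=\log\|e^{-\zeta A}\|$ for complex $\zeta$.

First we show that $u(1)\ge-\frac14$. Let $y(t)=e^{-tA}d$, $v=y/\|y\|$, $\rho=v^TSv$ and $r=Sv-\rho v$. Then $(\log\|y\|)'=-\rho$ and $v'=-r-Kv$. Since $v^Tv'=0$,
\[
\rho'=2r^Tv'=-2\|r\|^2-2r^TKv\le-2\|r\|^2+2\|r\|\le\tfrac12.
\]
As $\rho(0)\le0$, we get $\rho(t)\le t/2$, and so $u(1)\ge\log\|y(1)\|\ge-\frac14$.

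Now fix $t\ge3$, and consider the strip $0\le\Re\zeta\le t$. The function $u$ is continuous and subharmonic, and $|u(\zeta)|\le\|A\||\zeta|$. The Hermitian part of $\ii A$ is $\ii K$, so $\|e^{-\ii sA}\|\le e^{|s|}$ for real $s$. Therefore
\[
u(\ii s)\le|s|,\qquad u(t+\ii s)\le u(t)+|s|.
\]
Let $\nu$ be the harmonic measure of the strip at the point $1$. It gives mass $1/t$ to the right boundary line. By the Phragm\'en--Lindel\"of principle, $u$ is at most the Poisson integral of its boundary values, so
\[
u(1)\le\frac{u(t)}t+\int|\Im\zeta|\,d\nu(\zeta).
\]
The function $\sin(\pi\zeta/t)$ maps the strip into the right half-plane. It sends boundary points with $|\Im\zeta|=s$ to $\pm\ii\sinh(\pi s/t)$. Pulling back the harmonic measure of the half-plane gives
\[
\nu\{|\Im\zeta|>s\}=\frac2\pi\arctan\frac{\sin(\pi/t)}{\sinh(\pi s/t)}.
\]
Hence
\[
\int|\Im\zeta|\,d\nu\le1+\frac2\pi\int_1^\infty\frac{\pi/t}{\sinh(\pi s/t)}\,ds=1+\frac2\pi\log\coth\frac\pi{2t}\le1+\frac2\pi\log t,
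\]
where we used $\coth\frac{\pi}{2t}\le1+2t/\pi\le t$. Combining the estimates, we obtain
\[
u(t)\ge-t\left(\frac54+\frac2\pi\log t\right)\ge-\frac{2t}\pi\log(8t).\qedhere
\]
\end{proof}

In the next theorem the network need not be competitive, and the perturbations may change diagonal entries.

\begin{theorem}\label{thm:robust}
Let $(W,b)$ be a TLN with asymmetry at most $\kappa$, let $\sigma$ support a fixed point, and let $0<\delta\le\kappa/2$. Suppose that, for every real matrix $E$ with $\|E\|\le\delta$, all eigenvalues of $I-W_\sigma-E$ have real part at least $\gamma$. If
\[
\gamma\ge\kappa\left(\frac2\pi\log\log\frac{2\kappa}\delta+3\right),
\]
then the fixed point is minimal. The factor $2/\pi$ cannot be decreased, even for competitive TLNs and even if $3$ is replaced by a larger constant.
\end{theorem}

\begin{proof}
Suppose that the fixed point is not minimal. In this proof, let $A=(I-W_\sigma)/\kappa$. Dividing $\gamma$ and $\delta$ by $\kappa$ as well, we may assume $\kappa=1$ and $\delta\le\frac12$.

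We first bound the resolvent of $A$. Let $\Re z<\gamma$ and $|\Im z|\le2$. Let $v=v_1+\ii v_2$ be a unit vector, and write $(A-zI)v=r_1+\ii r_2$, where $v_1,v_2,r_1,r_2$ are real. Put $\varepsilon=\|(A-zI)v\|$. After multiplying $v$ by a phase, we may assume that $v^Tv$ is real and nonnegative. Then $v_1\perp v_2$ and $\|v_1\|\ge\|v_2\|$.

If $v_2\ne0$, consider the real matrix $E$ that sends $v_1,v_2$ to $r_1,r_2$ and vanishes on their orthogonal complement. It has norm at most $\varepsilon/\|v_2\|$, and $z$ is an eigenvalue of $A-E$. So in all cases the hypothesis gives $\|v_2\|\le\varepsilon/\delta$. Also $(A-(\Re z)I)v_1=r_1-(\Im z)v_2$, so a real rank-one perturbation of norm at most $\sqrt2(\varepsilon+2\|v_2\|)$ makes $\Re z$ an eigenvalue. Therefore
\[
\delta<\sqrt2\,\varepsilon\,(1+2/\delta)\le4\varepsilon/\delta.
\]
By continuity, $\|(A-zI)^{-1}\|\le4/\delta^2$ whenever $\Re z\le\gamma$ and $|\Im z|\le2$. For $|\Im z|\ge2$, every unit vector $v$ satisfies $|\Im\,v^*(A-zI)v|\ge1$, so $\|(A-zI)^{-1}\|\le1$.

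Integrating $e^{-tz}(zI-A)^{-1}$ around the half-strip $\Re z\ge\gamma$, $|\Im z|\le2$, we find for $t\ge3$ that
\[
\|e^{-tA}\|\le\frac{e^{-\gamma t}}{2\pi}\left(\frac{16}{\delta^2}+\frac2t\right)\le\frac4{\delta^2}e^{-\gamma t}.
\]
By Lemma~\ref{lem:nested}, Proposition~\ref{prop:speed} also applies to $A$. Comparing the two bounds gives
\[
\gamma\le\frac2\pi\log(8t)+\frac2t\log\frac2\delta.
\]
Choose $t=\pi\log(2/\delta)$, which is at least $3$. Then
\[
\gamma\le\frac2\pi\left(\log\log\frac2\delta+\log(8\pi)+1\right)<\frac2\pi\log\log\frac2\delta+3,
\]
a contradiction.

For optimality, take the network of Theorem~\ref{thm:upper} with $k=2$ and decay rate at least $\frac12$, and let $\kappa\to0$. Its full support is non-minimal, and its size $n$ satisfies $\log n=(1+o(1))\pi/(4\kappa)$. The entries of $I-W$ lie in $[0,1]$, so $\|I-W\|\le n$. Elsner's theorem \cite{elsner} states that for $n\times n$ matrices $X$ and $Y$, each eigenvalue of $Y$ is within $(\|X\|+\|Y\|)^{1-1/n}\|X-Y\|^{1/n}$ of an eigenvalue of $X$. So the hypothesis on perturbations holds with $\delta=(\kappa/(3n))^n$ and $\gamma=\frac12-\kappa$. For these values,
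\[
\kappa\log\log(2\kappa/\delta)\to\pi/4\qquad\text{and}\qquad\gamma\to1/2.
\]
Thus the theorem would be false with any factor less than $2/\pi$.
\end{proof}

In summary, a non-minimal $\gamma$-stable fixed point with $\gamma\gg\kappa$ has two costs. It needs at least a constant times $e^{\pi\gamma/(2\kappa)}$ neurons. Guaranteeing its decay rate against arbitrary errors also requires the weight matrix to be specified to at least a constant times $e^{\pi\gamma/(2\kappa)}$ digits. The constant $\pi/2$ is sharp in both statements.

\section{Conclusion}\label{sec:conclusion}
We have located the boundary between the minimality theorem for symmetric TLNs and the nested stable states of asymmetric ones. At a fixed decay rate $\gamma\in(0,1)$, it lies at asymmetry $(1+o(1))\pi\gamma/(2\log n)$, and chains of asymptotically maximum length appear beyond it. Short-range connectivity does not prevent nested states in large, nearly reciprocal networks. On the other hand, the minimality conjecture is true at every size for fixed points whose decay rate exceeds the asymmetry in the robust sense of Theorem~\ref{thm:robust}.

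Several questions remain. First, the exponential terms in \eqref{eq:main} differ by a factor of order $\log(k/\kappa)$, and we have not determined the constant in the exponent of Theorem~\ref{thm:local}. It would be interesting to know how that constant depends on the range of the connections.

Second, decay rates describe only local behavior. The fixed points in our chains can be very close together, and we give no lower bound on their basins of attraction. How long can a chain be in a nearly symmetric network if each basin must contain a ball of a prescribed radius?

Finally, Theorem~\ref{thm:robust} requires robustness to all real perturbations, including small self-couplings. We do not know whether the same bound holds when the perturbed network is required to remain competitive.

\end{document}
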